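# On the sets of Fréchet non-differentiability of convex and strongly α(·)-paraconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Banach space with separable dual. We show that a subset of $X$ is the set of points of Fréchet non-differentiability of a continuous convex function if and only if it is an $F_\sigma$ set covered by countably many sets
$$\{x\in D_1\cap D_2:\ \operatorname{dist}(x,X\setminus D_1)=2\operatorname{dist}(x,X\setminus D_2)\},$$
where $D_1,D_2$ are open convex proper subsets of $X$. A necessary and sufficient condition is also obtained for continuous approximately convex functions. The same is done for continuous strongly $\alpha(\cdot)$-paraconvex functions when $\alpha$ is compatible with the smoothness of $X$, for example when $X$ is a Hilbert space and $\alpha(t)=t^\gamma$, $1<\gamma\le2$.

**Keywords:** Fréchet differentiability, strongly paraconvex functions, approximately convex functions, $\Phi$-convexity, angle-small sets.

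## 1. Introduction

Let $X$ be a real Banach space with separable dual and let $f$ be a continuous real function on an open set $\Omega\subset X$. Write $N(f)$ for the set of points at which $f$ is not Fréchet differentiable. For convex $f$ this set is of the first category (Asplund, 1968). Rolewicz (2002, Theorem 5.11) reached the same conclusion for locally strongly $\alpha(\cdot)$-paraconvex functions, by way of a theorem on $\alpha(\cdot)$-monotone multifunctions and angle-small sets.

Finer estimates of $N(f)$ are known. For convex $f$ it is angle-small (Preiss and Zajíček, 1984) and $\Gamma$-null (Lindenstrauss and Preiss, 2003). Zajíček (2008) proved both properties for approximately convex functions, which include all strongly $\alpha(\cdot)$-paraconvex ones. Cúth, Rmoutil and Zelený (2015) carried the first estimate over to all Asplund spaces, with cone-small sets in place of angle-small ones. In the opposite direction, Preiss and Zajíček (1984) showed that every ball-small subset of a separable Hilbert space lies in $N(f)$ for some convex $f$. The Hilbert case is discussed further in Zajíček (2007).

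Two-sided results exist for Gateaux differentiability. The subsets of the exceptional sets were described by Zajíček (1979) for convex functions on separable spaces, and by Duda and Zajíček (2013) for strongly paraconvex functions on separable spaces with smoothness of power type 2. Pavlica (2004) described the exceptional sets themselves for convex functions on $\mathbb R^n$. For Fréchet differentiability we know of no earlier description in an infinite-dimensional space, even for convex functions on $\ell^2$.

This paper replaces the estimates of $N(f)$ by a necessary and sufficient condition (Theorem 6.1). We treat convex and approximately convex functions on every space with separable dual, and strongly $\alpha(\cdot)$-paraconvex functions for the admissible $\alpha$ defined in Section 2. In each class the sets $N(f)$ are exactly the $F_\sigma$ sets covered by the regular zeros of countably many differences of functions from that class. For convex functions the condition involves only distances to convex boundaries (Theorem 7.1).

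The necessary condition for approximately convex functions applies to every continuous function in Rolewicz's Theorem 5.11, with no restriction on $\alpha$. If $\dim X\ge2$, it is strictly stronger than angle-smallness and $\Gamma$-nullness taken together (Example 6.3). General multifunctions on metric spaces are not considered here.

Section 2 fixes the classes of functions and recalls the properties of their subgradients. In Section 3 the functions are represented locally as $\Phi$-convex functions for smooth families $\Phi$. Section 4 gives the covering of $N(f)$, and Section 5 shows how to remove all singularities outside a closed set. These two steps are combined in Section 6. Section 7 deals with convex functions, including those on non-separable spaces with a locally uniformly rotund dual norm.

## 2. Paraconvex functions and their subgradients

Throughout, $X\ne\{0\}$ is a real Banach space, $\Omega\subset X$ is open, and $B(x,t)$ is an open ball. "Differentiable" means Fréchet differentiable.

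Let $\alpha:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\alpha(t)/t\to0$ as $t\downarrow0$. A function $f$ on a convex set is *strongly $\alpha(\cdot)$-paraconvex* if for some constant $C$, all $x,y$ and all $t\in[0,1]$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+C\min(t,1-t)\,\alpha(\|x-y\|).\tag{2.1}$$
A function $f$ on $\Omega$ is *approximately convex* if for every $a\in\Omega$ and $\varepsilon>0$ there is a ball about $a$ on which
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\|.\tag{2.2}$$
Locally strongly $\alpha(\cdot)$-paraconvex functions are approximately convex, since $\min(t,1-t)\le2t(1-t)$. Continuous approximately convex functions are locally Lipschitz (Ngai, Luc and Théra, 2000).

We call $\alpha$ *admissible* for $X$ if $\alpha(t)=t\omega(t)$ with $\omega:[0,\infty)\to[0,\infty)$ nondecreasing, and there is $\gamma\in(1,2]$ such that

- $\omega(t)/t^{\gamma-1}$ is nonincreasing on $(0,\infty)$;
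- $X$ has an equivalent norm with modulus of smoothness of power type $\gamma$.

Then $\omega(st)\le s\omega(t)$ for $s\ge1$. In a Hilbert space every concave modulus $\omega$ is allowed. In any superreflexive space $t^\gamma$ is admissible for $\gamma$ close to 1 (Pisier, 1975).

From now on $\mathcal K$ stands for one of three classes of **continuous** functions:

- $\mathcal C$, the convex functions;
- $\mathcal P_\alpha$, the strongly $\alpha(\cdot)$-paraconvex functions, for a fixed admissible $\alpha$;
- $\mathcal A$, the approximately convex functions.

We have $\mathcal C\subset\mathcal P_\alpha\subset\mathcal A$. Each class is closed under sums, positive multiples and finite maxima, and is unchanged by equivalent renorming. A function is *locally of class* $\mathcal K$ if it is of class $\mathcal K$ on some ball about each point of its domain.

For a locally Lipschitz $f$, let $f^\circ(z;v)$ and $\partial f(z)$ be the Clarke directional derivative and subdifferential. The set $\partial f(z)$ is nonempty, convex, weak\* compact and bounded by the local Lipschitz constant, and $f^\circ(z;\cdot)$ is its support function (Clarke, 1983).

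Suppose (2.2) holds on a ball $B$. Let $x,z\in B$ and $v=x-z$. For $y$ near $z$ and $0<t<1$,
$$f(y+tv)-f(y)\le t\big(f(y+v)-f(y)+\varepsilon\|v\|\big).$$
Dividing by $t$ and letting $y\to z$, $t\downarrow0$, we get
$$f(x)\ge f(z)+p(x-z)-\varepsilon\|x-z\|\qquad(x,z\in B,\ p\in\partial f(z)).\tag{2.3}$$
In the same way (2.1) gives (2.3) with the error $C\alpha(\|x-z\|)$. It follows from (2.3) that each $f\in\mathcal A$ has one-sided directional derivatives, and
$$f'(z;v)=f^\circ(z;v)=\max_{p\in\partial f(z)}p(v).\tag{2.4}$$

The next facts are standard.

**LEMMA 2.1** *Let $f,g$ be of class $\mathcal A$ on $\Omega$.*

(a) *$f$ is differentiable at $x$ if and only if $\operatorname{diam}\partial f(B(x,\delta))\to0$ as $\delta\downarrow0$. The set $N(f)$ is $F_\sigma$ in $X$.*

(b) *If $g\le f$, $g(x)=f(x)$ and $f$ is differentiable at $x$, then $g'(x)$ exists and equals $f'(x)$.*

(c) *$N(f+g)=N(f)\cup N(g)$.*

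*Proof.* (a) Let $p\in\partial f(x)$ and $\varepsilon>0$. For $y$ near $x$ and $q\in\partial f(y)$, (2.3) gives
$$-\varepsilon\|y-x\|\le f(y)-f(x)-p(y-x)\le(\|q-p\|+\varepsilon)\|y-x\|.$$
So the condition is sufficient.

Conversely, let $p=f'(x)$. Choose $\delta$ so that on $B(x,2\delta)$ both (2.3) and $|f(y)-f(x)-p(y-x)|\le\varepsilon\|y-x\|$ hold. For $z\in B(x,\delta)$, $q\in\partial f(z)$ and $\|v\|=\delta$,
$$(q-p)(v)\le f(z+v)-f(z)-p(v)+\varepsilon\delta\le4\varepsilon\delta.$$
Hence $\|q-p\|\le4\varepsilon$. Finally, the points where the limit of the diameters is at least $1/m$ form a relatively closed subset of the $F_\sigma$ set $\Omega$.

(b) For $q\in\partial g(x)$,
$$q(v)-o(\|v\|)\le g(x+v)-g(x)\le f'(x)v+o(\|v\|).$$
This forces $q=f'(x)$, and the assertion follows.

(c) Let $f+g$ be differentiable at $x$ and let $p\in\partial f(x)$. The last display then holds with $(f+g)'(x)-p$ in place of $f'(x)$. So $g$, and hence $f$, is differentiable at $x$. The other inclusion is clear. ∎

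By (a), $N(f)$ is also the set where the multifunction $\partial f$ fails to be single-valued and norm continuous.

A norm $|\cdot|$ is *locally uniformly rotund* (LUR) if $2|x|^2+2|x_n|^2-|x+x_n|^2\to0$ implies $x_n\to x$. We use the following results. For the first two see Deville, Godefroy and Zizler (1993, Chapters II and IV).

**(R1)** If $X^*$ is separable, then $X$ has an equivalent LUR norm, and an equivalent norm whose dual norm is LUR. The latter is of class $C^1$ on $X\setminus\{0\}$.

**(R2)** The derivative of a norm with modulus of smoothness of power type $\gamma$ is $(\gamma-1)$-Hölder on the unit sphere.

**(R3)** If the dual norm of $X^*$ is LUR, then $X$ has an equivalent LUR norm (Haydon, 2008). This is needed only for non-separable $X$.

## 3. Φ-convexity for families of smooth functions

We call $\mu:X\times X\to[0,\infty)$ a *gauge* if for every $x$
$$\mu_x(t):=\sup\{\mu(x,y):\|y-x\|\le t\}\to0\quad\text{as }t\downarrow0.$$
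A *$\mathcal K$-gauge* is the zero function if $\mathcal K=\mathcal C$, a constant multiple of $\omega(\|x-y\|)$ if $\mathcal K=\mathcal P_\alpha$, and any gauge if $\mathcal K=\mathcal A$.

Let $\Phi(\mu,L)$ be the family of all differentiable $w:X\to\mathbb R$ such that
$$\|w'(x)\|\le L,\qquad\|w'(x)-w'(y)\|\le\mu(x,y)\qquad(x,y\in X).\tag{3.1}$$
This family is convex, symmetric and closed under adding constants. By the mean value theorem its members satisfy
$$|w(y)-w(x)-w'(x)(y-x)|\le\mu_x(\|y-x\|)\,\|y-x\|.\tag{3.2}$$
As in Rolewicz (2002), a real-valued function is *$\Phi(\mu,L)$-convex* if it is the supremum of a subfamily of $\Phi(\mu,L)$. The supremum of a nonempty subfamily is real-valued as soon as it is finite at one point.

**LEMMA 3.1** *If $\mu$ is a $\mathcal K$-gauge, then every $\Phi(\mu,L)$-convex function is $L$-Lipschitz and of class $\mathcal K$.*

*Proof.* For $w\in\Phi(\mu,L)$ the mean value theorem gives $\xi,\zeta\in[x,y]$ with
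$$tw(x)+(1-t)w(y)-w(tx+(1-t)y)=t(1-t)\big(w'(\xi)-w'(\zeta)\big)(x-y).$$
In the three cases, $\|w'(\xi)-w'(\zeta)\|$ is respectively zero, at most $C\omega(\|x-y\|)$, and at most $2\mu_a(\delta)$ when $x,y\in B(a,\delta)$. These bounds do not depend on $w$. Hence the defining inequality of $\mathcal K$ passes to suprema, as does the Lipschitz bound. ∎

The construction in the next lemma follows the idea of the sup-partitions of unity of Fry (2004).

**LEMMA 3.2** *Let $X$ be separable, with a norm of class $C^1$ on $X\setminus\{0\}$. There are $K>0$ and $K$-Lipschitz $C^1$ functions $\beta_z:X\to[0,1]$, $z\in X$, such that*
$$\beta_z(x)=0\ \text{ if }\|x-z\|\le\tfrac14,\qquad\beta_z(x)=1\ \text{ if }\|x-z\|\ge4,$$
*and the family $\{\beta_z'\}$ is equicontinuous at each point. If the norm has modulus of smoothness of power type $\gamma$, we can also have $\|\beta_z'(x)-\beta_z'(y)\|\le K\|x-y\|^{\gamma-1}$.*

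*Proof.* Take $C^\infty$ functions $\chi,\xi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[3,\infty)$, $\xi=0$ on $(-\infty,\frac14]$ and $\xi=1$ on $[\frac12,\infty)$. In the power type case, $\beta_z(x)=1-\chi(\|x-z\|)$ works by (R2).

In general let $(a_i)$ be dense in $X$. Put $b_1(x)=\chi(\|x-a_1\|)$ and, for $i\ge2$,
$$m_i(x)=-\frac1{4i}\log\sum_{j<i}e^{-4i\|x-a_j\|},\qquad b_i(x)=\chi(\|x-a_i\|)\,\xi(m_i(x)).$$
The function $m_i$ is 1-Lipschitz and is $C^1$ outside $\{a_j:j<i\}$. Moreover
$$\min_{j<i}\|x-a_j\|-\tfrac14\le m_i(x)\le\min_{j<i}\|x-a_j\|.$$
Thus the $b_i$ are $C^1$ on $X$ and have a common Lipschitz constant. If $\|x_0-a_j\|<\frac18$, then $b_i=0$ on $B(x_0,\frac18)$ for all $i>j$. So $\{b_i'\}$ is equicontinuous at each point $x_0$.

Put $\beta_z=1-b_i$, where $i$ is the least index with $\|z-a_i\|<1$. If $\|x-z\|\le\frac14$, then $\|x-a_i\|<2$ and, when $i\ge2$, $m_i(x)\ge\frac12$. Hence $\beta_z(x)=0$. If $\|x-z\|\ge4$, then $\|x-a_i\|>3$ and $\beta_z(x)=1$. ∎

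Representations by suprema of smooth functions were given by Duda and Zajíček (2009) for strongly paraconvex functions on superreflexive spaces, and by Daniilidis and Georgiev (2004) for approximately convex functions on $\mathbb R^n$. We need an auxiliary version in which the nonlinear part has a small Lipschitz constant.

**PROPOSITION 3.3** *Let $X^*$ be separable, let $f$ be locally of class $\mathcal K$ on $\Omega$, and let $a\in\Omega$, $\eta>0$. There are an open neighbourhood $U\subset\Omega$ of $a$ on which $f$ is Lipschitz, a $\mathcal K$-gauge $\mu$, and functions $\kappa_z\in\Phi(\mu,\eta)$, $z\in U$, with $\kappa_z(z)=0$, such that*
$$w_{z,p}:=f(z)+p(\cdot-z)-\kappa_z\ \le\ f\quad\text{on }U\qquad(z\in U,\ p\in\partial f(z)).\tag{3.3}$$
*For $\mathcal K=\mathcal C$ the value $\eta=0$ is allowed.*

*Proof.* For $\mathcal C$ take $\kappa_z=0$. In the other cases the statement is invariant under equivalent renorming. So we may use Lemma 3.2, in its Hölder form if $\mathcal K=\mathcal P_\alpha$.

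Let $\varepsilon_0=\eta/(64K)$. Choose $U=B(a,r)$, $r\le1$, with $\overline U\subset\Omega$, so that on $U$ the function $f$ is Lipschitz, is of class $\mathcal K$ and satisfies (2.3) with $\varepsilon_0$. For $z\in U$, let $e(z,t)$ be the least $\varepsilon\ge0$ for which the inequality in (2.3) holds for all $p\in\partial f(z)$ and all $x\in U$ with $\|x-z\|\le t$. Then $e(z,t)\le\varepsilon_0$, and $e$ is nondecreasing in $t$. Approximate convexity at $x_0\in\overline U$ gives
$$e(z,t)\to0\quad\text{as }\|z-x_0\|+t\to0.\tag{3.4}$$

Put $\rho_n=16^{-n}$, $c_n(z)=64\,e(z,64\rho_n)$ and
$$\kappa_z(x)=\sum_{n\ge1}c_n(z)\,\rho_n\,\beta_{z/\rho_n}(x/\rho_n).$$
The series converges uniformly and $\kappa_z(z)=0$. If $x\in U\setminus\{z\}$, then $4\rho_n\le\|x-z\|<64\rho_n$ for some $n\ge1$. Therefore
$$\kappa_z(x)\ge c_n(z)\rho_n\ge e(z,64\rho_n)\|x-z\|,$$
which proves (3.3).

The derivative of the $n$-th term vanishes outside the annulus $\rho_n/4<\|x-z\|<4\rho_n$, and these annuli are disjoint. Near a point $x\ne z$ all but finitely many terms are constant. Hence
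$$\|\kappa_z'(x)\|\le64K\,e(z,256\|x-z\|)\le\eta.\tag{3.5}$$
By (3.4), (3.5) and the mean value theorem, $\kappa_z'(z)=0$. Thus the series may be differentiated termwise everywhere. It remains to find $\mu$.

Let $\mathcal K=\mathcal A$ and put $\mu(x,y)=\sup_{z\in U}\|\kappa_z'(x)-\kappa_z'(y)\|$. Fix $x_0\in X$ and $\sigma>0$. There is $\delta>0$ such that $\|\kappa_z'\|\le\sigma$ on $B(x_0,\delta)$ for all $z\in U\cap B(x_0,2\delta)$. This follows from (3.4) and (3.5) if $x_0\in\overline U$, and is vacuous for small $\delta$ otherwise. For the remaining $z$, only the finitely many $n$ with $4\rho_n>\delta$ contribute to $\kappa_z'$ on $B(x_0,\delta)$. Since $c_n(z)\le64\varepsilon_0$, these derivatives are equicontinuous at $x_0$ by Lemma 3.2. So $\limsup_{y\to x_0}\mu(x_0,y)\le2\sigma$, and $\mu$ is a gauge.

Let $\mathcal K=\mathcal P_\alpha$. Then $e(z,t)\le C\omega(t)$, so $c_n(z)\le64^2C\omega(\rho_n)$. Put $d=\|x-y\|$. At most two terms contribute to $\kappa_z'(x)-\kappa_z'(y)$, and each has norm at most
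$$2\cdot64^2CK\,\omega(\rho_n)\min\{1,(d/\rho_n)^{\gamma-1}\}\le2\cdot64^2CK\,\omega(d).$$
Here we used the monotonicity of $\omega$ if $\rho_n\le d$, and that of $\omega(t)/t^{\gamma-1}$ if $\rho_n>d$. ∎

## 4. Eikonal functions and coverings of N(f)

For a continuous $u:X\to\mathbb R$, the set of *regular zeros* of $u$ is
$$Z(u)=\Big\{x:\ u(x)=0,\ \ \limsup_{y\to x}\frac{|u(y)|}{\|y-x\|}>0\Big\}.$$
It lies in the boundary of the closed set $\{u=0\}$, so it is nowhere dense.

Let $0\le\varepsilon<1$. We call $h:X\to\mathbb R$ *$\varepsilon$-eikonal* if
$$(1-\varepsilon)t\le\sup_{\|y-x\|\le t}h(y)-h(x)\le(1+\varepsilon)t\qquad(x\in X,\ t>0).$$
Such a function is $(1+\varepsilon)$-Lipschitz. If $g,h$ are $\varepsilon$-eikonal, $\lambda>0$ and $u=\lambda h-g$, then
$$\sup_{\|y-x\|\le t}u(y)-u(x)\ge\big(\lambda(1-\varepsilon)-(1+\varepsilon)\big)t.$$
Consequently
$$\{g=\lambda h\}=Z(\lambda h-g)\quad\text{whenever }\lambda(1-\varepsilon)>1+\varepsilon.\tag{4.1}$$

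We obtain eikonal functions from the minorants of $f$ whose linear parts lie on a fixed sphere.

**LEMMA 4.1** *Let $f$ be of class $\mathcal A$ on a nonempty open set $U$, let $\mu$ be a $\mathcal K$-gauge, and let $\eta\ge0$. Suppose (3.3) holds with $\kappa_z\in\Phi(\mu,\eta)$, $\kappa_z(z)=0$. Fix $\psi\in X^*$ and, for $s>\eta$, put*
$$\mathcal H_s=\{q+e:\ q\in X^*,\ \|q\|=s,\ e\in\Phi(\mu,\eta),\ q+e\le f-\psi\text{ on }U\},\qquad H_s=\sup\mathcal H_s.$$

(a) *If $\mathcal H_s\ne\emptyset$, then $H_s/s$ is an $(\eta/s)$-eikonal function of class $\mathcal K$ on $X$.*

(b) *Let $z_n\to x$ in $U$, $p\in\partial f(x)$ and $q_n\in\partial f(z_n)$. If $\|p-\psi\|\le s\le\|q_n-\psi\|$ for all $n$, then $\mathcal H_s\ne\emptyset$ and $H_s(x)=f(x)-\psi(x)$.*

*Proof.* (a) We have $\mathcal H_s\subset\Phi(\mu,s+\eta)$, and $H_s$ is finite on $U$. By Lemma 3.1, $H_s$ is $(s+\eta)$-Lipschitz and of class $\mathcal K$. Each $w\in\mathcal H_s$ satisfies
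$$\sup_{\|y-x\|\le t}w(y)\ge w(x)+(s-\eta)t.$$
Taking the supremum over $w$ gives the same inequality for $H_s$.

(b) Choose $\theta_n\in[0,1]$ with $\|(1-\theta_n)p+\theta_nq_n-\psi\|=s$. By (3.3),
$$w_n=(1-\theta_n)w_{x,p}+\theta_nw_{z_n,q_n}-\psi\in\mathcal H_s.$$
Now $w_{x,p}(x)=f(x)$. Since $(q_n)$ is bounded,
$$f(x)\ge w_{z_n,q_n}(x)\ge f(z_n)-(\|q_n\|+\eta)\|x-z_n\|\to f(x).$$
So $w_n(x)\to f(x)-\psi(x)$. The inequality $H_s(x)\le f(x)-\psi(x)$ holds by definition. ∎

In the next proof the points of $N(f)$ are sorted by means of a countable dense set of functionals, as in Preiss and Zajíček (1984). The envelopes $H_s$ take the place of their cones.

**THEOREM 4.2** *Let $X^*$ be separable and let $f$ be locally of class $\mathcal K$ on $\Omega$. Let $\lambda>1$ and $0<\varepsilon<1$. Then $N(f)$ is covered by countably many sets $\{g=\lambda h\}$, where $g,h$ are $\varepsilon$-eikonal functions of class $\mathcal K$ on $X$. For $\mathcal K=\mathcal C$ this also holds with $\varepsilon=0$.*

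*Proof.* Let $\Psi$ be a countable dense subset of $X^*$. For each rational $r>0$, cover $\Omega$ by countably many sets $U$ given by Proposition 3.3 with $\eta=\varepsilon r$. Consider the triples $(r,U,\psi)$, $\psi\in\Psi$, for which $\mathcal H_r$ and $\mathcal H_{\lambda r}$ are nonempty, and put
$$g=\frac{H_r}{r},\qquad h=\frac{H_{\lambda r}}{\lambda r}.$$
By Lemma 4.1(a) we get countably many pairs of $\varepsilon$-eikonal functions of class $\mathcal K$.

Let $x\in N(f)$ and $p\in\partial f(x)$. By Lemma 2.1(a) there are $d>0$, $z_n\to x$ and $q_n\in\partial f(z_n)$ with $\|q_n-p\|>d$. Choose a rational $r>0$ with $(\lambda+1)r<d$, one of the corresponding sets $U$ containing $x$, and $\psi\in\Psi$ with $\|p-\psi\|<r$. Then $\|q_n-\psi\|>\lambda r$, and $z_n\in U$ for large $n$. Lemma 4.1(b) gives
$$H_r(x)=f(x)-\psi(x)=H_{\lambda r}(x),$$
that is, $g(x)=\lambda h(x)$. ∎

## 5. Removing singularities outside a closed set

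**LEMMA 5.1** *Let $X$ have an equivalent LUR norm and let $F\subset X$ be nonempty, closed and bounded. There are 1-Lipschitz convex functions $k_0\le k_1$ on $X$ with $\{k_0=k_1\}=F$.*

*Proof.* Let $|\cdot|\le\|\cdot\|$ be an equivalent LUR norm. Put $\theta(s)=\sqrt{1+s^2}$ and $k_0(x)=\theta(|x|)$. Let $k_1$ be the supremum of all 1-Lipschitz affine functions which do not exceed $k_0$ on $F$. Then $k_1$ is finite and $k_1\ge k_0$, with equality on $F$.

Let $x\notin F$ and let $\ell$ be an affine function supporting $k_0$ at $x$. Then $k_1(x)\ge k_0(x)+\inf_F(k_0-\ell)$, so it suffices to show that the infimum is positive. Suppose instead that $(k_0-\ell)(y_n)\to0$ with $y_n\in F$. Then
$$0\le\frac{k_0(x)+k_0(y_n)}2-k_0\Big(\frac{x+y_n}2\Big)\le\frac{(k_0-\ell)(y_n)}2\to0.$$
Along a subsequence, $|y_n|\to b$ and $|x+y_n|/2\to m\le(|x|+b)/2$, with $\theta(|x|)+\theta(b)=2\theta(m)$. Since $\theta$ is strictly convex and strictly increasing on $[0,\infty)$, we get $b=m=|x|$. The LUR property gives $y_n\to x$, contradicting $x\notin F$. ∎

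A dual LUR norm yields differentiability through the convergence of maximizing sequences. This is the classical argument of Šmulyan (see Deville, Godefroy and Zizler, 1993). To make it act only outside $F$, we let the obstacle above a minorant depend concavely on that minorant.

**THEOREM 5.2** *Let $\mu$ be a gauge. Assume that either*

(a) *$X^*$ is separable, or*

(b) *the dual norm of $X^*$ is LUR and $\mu=0$.*

*Let $f$ be $\Phi(\mu,L)$-convex and let $F\subset N(f)$ be nonempty, closed and bounded. Then there is a $\Phi(\mu,L+1)$-convex function $g$ with $N(g)=F$.*

*Proof.* Write $\Phi=\Phi(\mu,L+1)$. By (R1) or (R3), Lemma 5.1 applies. Put
$$f_t=f+(1-t)k_0+tk_1,\qquad0\le t\le1.$$
These functions are $\Phi$-convex, and $f_t(y)$ is affine and nondecreasing in $t$.

Let $|\cdot|_*$ be an equivalent dual LUR norm on $X^*$ with $|p|_*\le\|p\|/(L+1)$. In case (a) let $(a_k)$ be dense in $X$, and in case (b) let all $a_k=0$. In both cases
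$$\inf_k\mu(x,a_k)=0\qquad(x\in X).\tag{5.1}$$
Define a concave function $\tau:\Phi\to[0,\frac12]$ by
$$\tau(w)=\frac12\Big(1-\sum_{k\ge1}2^{-k}|w'(a_k)|_*^2\Big),$$
and put
$$W=\{w\in\Phi:\ w\le f_{\tau(w)}\text{ on }X\},\qquad g=\sup W.$$
Every $w\in\Phi$ with $w\le f_0$ belongs to $W$. Hence $f_0\le g\le f_{1/2}$, and $g$ is $\Phi$-convex. In particular $g=f_0$ on $F$. By Lemma 3.1 all these functions are of class $\mathcal A$. Lemma 2.1(c) gives $F\subset N(f_0)$, and Lemma 2.1(b) then gives $F\subset N(g)$.

Fix $x\notin F$. We show in three steps that $g$ is differentiable at $x$.

*Step 1. There is $w_0\in W$ with $w_0(x)=g(x)$.*

Take $w_n\in W$ with $w_n(x)\to g(x)$, and a free ultrafilter $\mathcal U$ on $\mathbb N$. The $w_n$ are equi-Lipschitz, so $w_0(y)=\lim_{\mathcal U}w_n(y)$ is finite for every $y$. Passing to the limit in (3.2) shows that $w_0$ is differentiable and that $w_0'(y)$ is the weak\* limit of $w_n'(y)$ along $\mathcal U$.

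Dual norms are weak\* lower semicontinuous, and the series defining $\tau$ converges uniformly on $\Phi$. Therefore $w_0\in\Phi$ and $\tau(w_0)\ge\lim_{\mathcal U}\tau(w_n)$. It follows that $w_0\le f_{\tau(w_0)}$, so $w_0\in W$.

*Step 2. If $w_n\in W$ and $w_n(x)\to g(x)$, then $\|w_n'(x)-w_0'(x)\|\to0$.*

Since $x\notin F$, we have $f_1(x)>f_{1/2}(x)\ge g(x)$. So there is $v\in\Phi$ with $v\le f_1$ and $c:=v(x)-g(x)>0$. Put
$$m_n=\frac{w_n+w_0}2,\qquad\delta_n=\tau(m_n)-\frac{\tau(w_n)+\tau(w_0)}2\ge0,\qquad v_n=\frac{m_n+\delta_nv}{1+\delta_n}\in\Phi.$$
As $f_t$ is affine in $t$, we have $m_n\le f_{\tau(m_n)-\delta_n}$. Together with $v\le f_1$ this gives
$$v_n\le f_{s_n},\qquad s_n=\frac{\tau(m_n)}{1+\delta_n}.$$
Since $\tau$ is concave and nonnegative, $s_n\le\tau(v_n)$. Thus $v_n\in W$ and $v_n(x)\le g(x)$. The last inequality reads
$$c\,\delta_n\le\tfrac12\big(g(x)-w_n(x)\big),$$
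so $\delta_n\to0$. On the other hand,
$$8\delta_n=\sum_{k\ge1}2^{-k}\Big(2|w_0'(a_k)|_*^2+2|w_n'(a_k)|_*^2-|w_0'(a_k)+w_n'(a_k)|_*^2\Big),$$
and all terms are nonnegative. By the LUR property, $w_n'(a_k)\to w_0'(a_k)$ in norm for every $k$. Hence
$$\limsup_n\|w_n'(x)-w_0'(x)\|\le2\mu(x,a_k)\quad\text{for every }k,$$
and (5.1) completes the step.

*Step 3. $g'(x)=w_0'(x)$.*

Let $y_n\to x$, $y_n\ne x$. Choose $w_n\in W$ with $w_n(y_n)\ge g(y_n)-\|y_n-x\|/n$. Then $w_n(x)\to g(x)$, because $g$ and the $w_n$ are $(L+1)$-Lipschitz. We have
$$w_0(y_n)-w_0(x)\le g(y_n)-g(x)\le w_n(y_n)-w_n(x)+\|y_n-x\|/n.$$
By (3.2) and Step 2, both outer expressions equal $w_0'(x)(y_n-x)+o(\|y_n-x\|)$. ∎

## 6. Description of the sets of non-differentiability

**THEOREM 6.1** *Let $X$ be a Banach space with separable dual, let $\Omega\subset X$ be open, and let $M\subset\Omega$. Let $\mathcal K$ be $\mathcal C$, $\mathcal A$, or $\mathcal P_\alpha$ with $\alpha$ admissible for $X$. The following conditions are equivalent.*

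(i) *$M=N(f)$ for some $f:\Omega\to\mathbb R$ which is locally of class $\mathcal K$.*

(ii) *$M$ is $F_\sigma$ and, for all $\lambda>1$ and $0<\varepsilon<1$, it is covered by countably many sets $\{g=\lambda h\}$ with $g,h:X\to\mathbb R$ $\varepsilon$-eikonal and of class $\mathcal K$.*

(iii) *$M$ is $F_\sigma$ and is covered by countably many sets $Z(h-g)$ with $g,h:X\to\mathbb R$ of class $\mathcal K$.*

(iv) *$M=N(f)$ for some Lipschitz function $f:X\to\mathbb R$ of class $\mathcal K$.*

*Proof.* The implication (i)⇒(ii) follows from Lemma 2.1(a) and Theorem 4.2. For (ii)⇒(iii), use (4.1) with $\lambda=2$ and $\varepsilon=\frac14$. For (iv)⇒(i), restrict $f$ to $\Omega$.

Assume (iii). We may suppose $M\ne\emptyset$. Let $g,h$ be of class $\mathcal K$ and put $\varphi=\max(g,h)$. If $g(x)=h(x)$ and $\varphi$ is differentiable at $x$, then $g'(x)=h'(x)=\varphi'(x)$ by Lemma 2.1(b), so $x\notin Z(h-g)$. Thus
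$$Z(h-g)\subset N(\max(g,h)).\tag{6.1}$$

The sets $M$ and $N(\varphi)$ are $F_\sigma$. For each $\varphi$, the space $X$ is covered by countably many of the neighbourhoods $U$ given by Proposition 3.3 with $\eta=1$. Every open set is a countable union of closed bounded sets. Hence $M=\bigcup_nF_n$, where each $F_n$ is nonempty, closed, bounded and contained in $N(\varphi)\cap U$ for one such pair $\varphi,U$.

Fix $n$ and let $w_{z,p}$ be the minorants (3.3) of this $\varphi$. Since $\varphi$ is Lipschitz on $U$, the function
$$\tilde\varphi=\sup\{w_{z,p}:z\in U,\ p\in\partial\varphi(z)\}$$
is $\Phi(\mu,L)$-convex for a $\mathcal K$-gauge $\mu$ and some $L$. It equals $\varphi$ on $U$, so $F_n\subset N(\tilde\varphi)$. Theorem 5.2 and Lemma 3.1 give a Lipschitz function $f_n$ of class $\mathcal K$ on $X$ with $N(f_n)=F_n$.

After adding a constant and multiplying by a positive number, we may assume that $f_n(0)=0$ and that $f_n$ is $2^{-n}$-Lipschitz. For $\mathcal P_\alpha$ we may also assume that its constant in (2.1) is at most $2^{-n}$. Put $f=\sum_nf_n$.

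The functions $f$ and $f-f_n$ are Lipschitz and of class $\mathcal K$. For $\mathcal C$ and $\mathcal P_\alpha$ this is immediate. For $\mathcal A$ it holds because the tails of the series have arbitrarily small Lipschitz constants, and a $\sigma$-Lipschitz function satisfies (2.2) with $\varepsilon=2\sigma$.

By Lemma 2.1(c), $F_n\subset N(f)$ for all $n$. If $x\notin M$, every $f_n$ is differentiable at $x$, and the bound on the tails shows that $f'(x)=\sum_nf_n'(x)$ exists. Therefore $N(f)=M$. ∎

Taking $\mathcal K=\mathcal A$, and using (4.1) and Lemma 2.1(a), we obtain the following stronger form of Theorem 5.11 of Rolewicz (2002).

**COROLLARY 6.2** *Let $X^*$ be separable and let $f$ be a continuous locally strongly $\alpha(\cdot)$-paraconvex function on $\Omega$, where $\alpha$ need not be admissible. Then $N(f)$ is covered by countably many closed nowhere dense sets $\{g=2h\}$, with $g,h$ approximately convex and $\frac14$-eikonal. Outside $N(f)$ the subdifferential $\partial f$ is single-valued and norm continuous.*

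By Theorem 6.1 and Zajíček (2008), these covering sets are angle-small and $\Gamma$-null. We now show that those two properties do not suffice. Following Preiss and Zajíček (1984), a set is *angle-small* if for every $\beta>0$ it is a countable union of sets $P$ with the following property: arbitrarily close to each point of $P$ there is a point $z$ such that $P$ misses a cone $\{y:q(y-z)>\beta\|q\|\|y-z\|\}$, $q\in X^*\setminus\{0\}$.

**EXAMPLE 6.3** *Let $X^*$ be separable and $\dim X\ge2$. There is a closed set $M\subset X$ which is angle-small and $\Gamma$-null, but is not contained in $N(f)$ for any continuous approximately convex $f:X\to\mathbb R$.*

*Proof.* Let $\zeta(t)=t^2\sin(1/t)$, $\zeta(0)=0$, and let $(r_n)$ enumerate the rationals. The function
$$\varphi(t)=\sum_n2^{-n}\big(\zeta(t-r_n)-\zeta(-r_n)\big)$$
is Lipschitz and everywhere differentiable, and $\varphi'$ is not right-continuous at any rational. Take linearly independent unit vectors $e_1,e_2$ with biorthogonal functionals $e_1^*,e_2^*$. Put
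$$\pi(x)=e_2^*(x)-\varphi(e_1^*(x)),\qquad M=\{\pi=0\}.$$

The Lipschitz function $|\pi|$ is not Gateaux differentiable at any point of $M$. Real Lipschitz functions on separable spaces are Gateaux differentiable outside a $\Gamma$-null set (Lindenstrauss and Preiss, 2003), so $M$ is $\Gamma$-null.

Let $\sigma>0$. For a rational $c$ and an open rational interval $I$, let $P$ consist of those $x\in M$ for which $t=e_1^*(x)\in I$ and
$$|\varphi(t')-\varphi(t)-c(t'-t)|\le\sigma|t'-t|\qquad(t'\in I).$$
These countably many sets cover $M$. For $q=e_2^*-ce_1^*$ we have $\|q\|\ge1$ and $|q(y-x)|\le\sigma\|e_1^*\|\|y-x\|$ for $x,y\in P$. Since $\sigma$ is arbitrary, $M$ is angle-small.

Suppose that $M\subset N(f)$ with $f\in\mathcal A$. Let $K\ge1$ be a Lipschitz constant of $\pi$. Apply Theorem 4.2 with $\varepsilon=\frac12$ and $\lambda=18K$, and then the Baire theorem in $M$. We get an open set $V$ meeting $M$ and functions $h$, $k=g/\lambda$ of class $\mathcal A$ such that $u=h-k$ vanishes on $M\cap V$. Here $h$ is $\frac12$-eikonal and $k$ is $\frac1{12K}$-Lipschitz.

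Let $x\in M\cap V$ and let $t>0$ be small. Choose $y$ with $\|y-x\|\le t$ and $h(y)-h(x)\ge t/3$. Then $u(y)\ge t/4$. For $s=\pi(y)$ we have $|s|\le Kt$ and $y-se_2\in M\cap V$. Hence $s\ne0$ and
$$h(y)-h(y-se_2)\ge\frac t4-\frac{|s|}{12K}\ge\frac{|s|}{6K}.$$
Letting $t\downarrow0$, we see that $h^\circ(x;e_2)$ or $h^\circ(x;-e_2)$ is at least $\frac1{6K}$. By (2.4),
$$\max\{u'(x;e_2),\,u'(x;-e_2)\}\ge\frac1{12K}\qquad(x\in M\cap V).\tag{6.2}$$

Now fix $x\in M\cap V$ with $t_0=e_1^*(x)$ rational, and put
$$x_t=x+te_1+\big(\varphi(t_0+t)-\varphi(t_0)\big)e_2,\qquad v_t=e_1+\varphi'(t_0+t)e_2.$$
For small $|t|$ the Lipschitz function $u$ vanishes along this differentiable curve, so $u'(x_t;\pm v_t)=0$.

Let $G$ be $h$ or $k$, and let $t\downarrow0$. Since $x_t=x+tv_0+o(t)$, (2.3) gives, uniformly in $p\in\partial G(x_t)$,
$$\pm t\,p(v_0)\le G(x_t\pm tv_0)-G(x_t)+o(t)=\pm t\,G'(x;v_0)+o(t).$$
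So $p(v_0)\to G'(x;v_0)$ uniformly, and by (2.4)
$$G'(x_t;\pm v_t)=\pm G'(x;v_0)+G'(x_t;\pm(v_t-v_0))+o(1).$$
Subtracting these relations for $h$ and $k$ yields $u'(x_t;\pm(v_t-v_0))\to0$ for both signs. By (6.2), $\varphi'(t_0+t)\to\varphi'(t_0)$ as $t\downarrow0$. This is impossible, since $t_0$ is rational. ∎

## 7. Convex functions and Apollonian sets

Let $D_1,D_2$ be nonempty open proper subsets of $X$ and let $\lambda>1$. By analogy with the circles of Apollonius, we call
$$S_\lambda(D_1,D_2)=\{x\in D_1\cap D_2:\ \operatorname{dist}(x,X\setminus D_1)=\lambda\operatorname{dist}(x,X\setminus D_2)\}$$
an *Apollonian set*.

**THEOREM 7.1** *Let $X^*$ be separable and fix $\lambda>1$. A set $M\subset X$ equals $N(f)$ for some continuous convex $f:X\to\mathbb R$ if and only if it is $F_\sigma$ and is covered by countably many sets $S_\lambda(D_1,D_2)$ with $D_1,D_2$ convex.*

*Proof.* Let $g$ be convex and 0-eikonal, and let $D=\{g<c\}$. Then $D$ is open, convex and different from $X$. Directly from the definition,
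$$\operatorname{dist}(x,X\setminus D)=c-g(x)\qquad(x\in D).$$
Consequently, for two such functions $g,h$,
$$\{g=\lambda h\}\subset\bigcup_{n\in\mathbb N}S_\lambda(\{g<\lambda n\},\{h<n\}),\tag{7.1}$$
where terms with an empty sublevel set are omitted. Necessity now follows from Lemma 2.1(a) and Theorem 4.2 with $\varepsilon=0$.

Conversely, for a nonempty open convex set $D\ne X$ put
$$g_D(x)=\sup\{q(x)-\sup\nolimits_Dq:\ q\in X^*,\ \|q\|=1,\ \sup\nolimits_Dq<\infty\}.$$
By the Hahn–Banach theorem the family is nonempty, and $g_D\le0$ on $D$. So $g_D$ is a real-valued convex 0-eikonal function.

Let $x\in D$ and $d=\operatorname{dist}(x,X\setminus D)$. The inclusion $B(x,d)\subset D$ gives $g_D(x)\le-d$. Separating a point $y\notin D$ from $D$ gives $g_D(x)\ge-\|x-y\|$. Thus $g_D(x)=-d$, and by (4.1)
$$S_\lambda(D_1,D_2)\subset\{g_{D_1}=\lambda g_{D_2}\}=Z(\lambda g_{D_2}-g_{D_1}).\tag{7.2}$$
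Theorem 6.1 completes the proof. ∎

**COROLLARY 7.2** *In a separable Hilbert space, Theorem 7.1 remains true if the convexity of $D_1,D_2$ is dropped.*

*Proof.* Only sufficiency needs proof. Put $d_i=\operatorname{dist}(\cdot,X\setminus D_i)$. The functions
$$\|x\|^2-d_i(x)^2=\sup_{y\notin D_i}\big(2\langle x,y\rangle-\|y\|^2\big)$$
are continuous and convex. So $u=\lambda^2d_2^2-d_1^2$ is a difference of continuous convex functions.

Let $x\in S_\lambda(D_1,D_2)$ and $0<t<d_2(x)$. Then $\inf_{\|y-x\|\le t}d_2(y)=d_2(x)-t$, and therefore
$$\inf_{\|y-x\|\le t}(\lambda d_2-d_1)(y)\le-(\lambda-1)t.$$
Since $\lambda d_2(x)+d_1(x)>0$, we get $x\in Z(u)$. Now apply Theorem 6.1. ∎

If the ratio is allowed to vary, separability can be replaced by rotundity of the dual norm. The next theorem applies to every Hilbert space and to all spaces $L^p$, $1<p<\infty$.

**THEOREM 7.3** *Let $X$ be a Banach space whose dual norm is LUR. A set $M\subset X$ equals $N(f)$ for some continuous convex $f:X\to\mathbb R$ if and only if it is $F_\sigma$ and is covered by countably many sets $S_{\lambda_n}(D_{1,n},D_{2,n})$ with $\lambda_n>1$ and $D_{1,n},D_{2,n}$ convex.*

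*Proof.* Let $f$ be continuous and convex. Then $N(f)$ is $F_\sigma$ by Lemma 2.1(a). Lemma 4.1 applies with $U=X$, $\psi=0$, $\mu=0$, $\eta=0$ and $\kappa_z=0$.

Let $x\in N(f)$ and let $p$ be an element of $\partial f(x)$ of least norm. Take $d>0$, $z_n\to x$ and $q_n\in\partial f(z_n)$ with $\|q_n-p\|>d$. The sequence $(q_n)$ is bounded, and its weak\* cluster points lie in the convex set $\partial f(x)$. Hence $\liminf\|p+q_n\|\ge2\|p\|$.

If $\limsup\|q_n\|\le\|p\|$, the LUR property would give $q_n\to p$. So, after passing to a subsequence, there are rationals $r,s$ with
$$\|p\|<r<s<\|q_n\|\quad\text{for all }n.$$
By Lemma 4.1, $x\in\{g=(s/r)h\}$, where $g=H_r/r$ and $h=H_s/s$ are convex and 0-eikonal. There are countably many pairs $(r,s)$, and (7.1) gives the required covering.

Conversely, let $M$ be an $F_\sigma$ set with such a covering. By (7.2), (6.1) and Lemma 2.1(a), it is a countable union of closed bounded sets $F_n$, each contained in $N(\varphi_n)$ for a Lipschitz convex function $\varphi_n$. We discard the empty ones. Each $\varphi_n$ is $\Phi(0,L_n)$-convex for some $L_n$. Theorem 5.2(b) gives Lipschitz convex functions $f_n$ with $N(f_n)=F_n$. They are summed as in the proof of Theorem 6.1; that step does not use separability. ∎

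One case remains open. For a non-admissible $\alpha$, Corollary 6.2 gives a necessary condition only. We do not know whether Theorem 6.1 holds for the class of strongly $\alpha(\cdot)$-paraconvex functions in that case, for instance when $X=c_0$ and $\alpha(t)=t^2$.

## References

ASPLUND, E. (1968) Fréchet differentiability of convex functions. *Acta Math.*, **121**, 31–47.

CLARKE, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

CÚTH, M., RMOUTIL, M. and ZELENÝ, M. (2015) On separable determination of σ-P-porous sets in Banach spaces. *Topology Appl.*, **180**, 64–84.

DANIILIDIS, A. and GEORGIEV, P. (2004) Approximate convexity and submonotonicity. *J. Math. Anal. Appl.*, **291**, 292–301.

DEVILLE, R., GODEFROY, G. and ZIZLER, V. (1993) *Smoothness and Renormings in Banach Spaces.* Longman, Harlow.

DUDA, J. and ZAJÍČEK, L. (2009) Semiconvex functions: representations as suprema of smooth functions and extensions. *J. Convex Anal.*, **16**, 239–260.

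DUDA, J. and ZAJÍČEK, L. (2013) Smallness of singular sets of semiconvex functions in separable Banach spaces. *J. Convex Anal.*, **20**, 573–598.

FRY, R. (2004) Approximation by functions with bounded derivative on Banach spaces. *Bull. Austral. Math. Soc.*, **69**, 125–131.

HAYDON, R. (2008) Locally uniformly convex norms in Banach spaces and their duals. *J. Funct. Anal.*, **254**, 2023–2039.

LINDENSTRAUSS, J. and PREISS, D. (2003) On Fréchet differentiability of Lipschitz maps between Banach spaces. *Ann. of Math.*, **157**, 257–288.

NGAI, H.V., LUC, D.T. and THÉRA, M. (2000) Approximate convex functions. *J. Nonlinear Convex Anal.*, **1**, 155–176.

PAVLICA, D. (2004) On the points of non-differentiability of convex functions. *Comment. Math. Univ. Carolin.*, **45**, 727–734.

PISIER, G. (1975) Martingales with values in uniformly convex spaces. *Israel J. Math.*, **20**, 326–350.

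PREISS, D. and ZAJÍČEK, L. (1984) Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions. *Rend. Circ. Mat. Palermo (2) Suppl.*, **3**, 219–223.

ROLEWICZ, S. (2002) On α(·)-monotone multifunctions and differentiability of strongly α(·)-paraconvex functions. *Control and Cybernetics*, **31**, No. 3.

ZAJÍČEK, L. (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, **29**, 340–348.

ZAJÍČEK, L. (2007) On sets of non-differentiability of Lipschitz and convex functions. *Math. Bohem.*, **132**, 75–85.

ZAJÍČEK, L. (2008) Differentiability of approximately convex, semiconcave and strongly paraconvex functions. *J. Convex Anal.*, **15**, 1–15.
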